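\documentclass[10pt, leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\U{\mathbb{U}}
\def\Fc{\mathcal{F}}
\def\ca{\mathcal{A}}
\def\dl{\Delta}
\def\d{\delta}
\def\eps{\varepsilon}

\begin{document}

\title{The price of delay in discrete time stochastic impulse control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the value of a discounted, non-Markovian impulse control problem depends on the execution delay $\dl$, when only one order can be pending and the running reward lies in $[0,1]$. Suppose that any two impulses can be merged into one at no extra cost. Then lengthening the delay to $(1+h)\dl$ costs a risk-neutral or risk-seeking controller at most $\min_{m\ge1}\{1/m+(m-1)h/2\}\le\sqrt{2h}$ per period. This bound is sharp, and together with monotonicity it characterizes the closure of the set of value curves of such models. Under risk aversion with index $\rho<0$, the square-root law persists when $|\rho|\dl<1$ and fails for long delays when $|\rho|\dl$ is fixed above $\log 4$. All worst cases are taken over the models and their discount rates.
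\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In an impulse control problem, a decision maker shifts the state of a system at times and by amounts of her own choosing. In practice an order takes effect some time after it is placed, and often no other order can be placed in the meantime. A plant that is being retooled and an account with an unsettled trade are two examples. Such delays can often be shortened at some expense, so one would like to know what a shorter delay is worth.

The classical theory, based on quasi-variational inequalities, is due to Bensoussan and Lions \cite{BL}. For diffusions, Bayraktar and Egami \cite{BE} treat an execution delay with one pending order, Bruder and Pham \cite{BP} allow several pending orders, and Li and Yong \cite{LY} impose a minimal lag between decisions. Bergault, Hafsi and S\'anchez-Betancourt \cite{BHS} let a trader pay a fee to influence a random delay.

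Beyond the Markovian setting, Djehiche, Hamad\`ene, Hdhiri and Zaatra \cite{DHHZ} solve the infinite-horizon problem with reflected BSDEs, and Hamad\`ene and Hdhiri \cite{HH} consider impulses whose size is chosen at execution. Our starting point is the discrete time model of Djehiche and Hamad\`ene \cite{DH}. There the uncontrolled state is an arbitrary adapted process, and optimal strategies are built from Snell envelopes for both linear and exponential utility. In \cite{DHHZ,HH,DH} the delay is a fixed parameter.

The cost of being slow has mostly been measured against a controller who acts instantaneously, under specific dynamics. Moallemi and Sa\u{g}lam \cite{MS} do so for latency in a trading model. Krylov \cite{Kr} and Jakobsen, Picarelli and Reisinger \cite{JPR} bound the loss caused by piecewise constant controls of diffusions. Zhong and Ouyang \cite{ZO} find its leading term for risk-sensitive control of finite-state jump processes. We know of no sharp comparison between two positive delays that holds for arbitrary dynamics.

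The model of \cite{DH} invites such a comparison, because the same number $\dl$ is both the lag before execution and the dead time between orders. A slower controller who copies a faster one is therefore late, and falls further behind with every order. We ask how much this can cost and, more generally, \emph{which functions of $\dl$ can be the value of the problem}.

We take the running reward in $[0,1]$ and express values per period. We call a model mergeable if any two impulses can be replaced by a single one at no extra cost. For risk-neutral and risk-seeking controllers, the supremum over mergeable models of the loss from replacing $\dl$ by $(1+h)\dl$ is exactly
$$
\Lambda(h):=\min_{m\in\{1,2,\dots\}}\Big\{\frac1m+\frac{(m-1)h}{2}\Big\}=\sqrt{2h}+O(h).
$$
Thus a delay that is $2\%$ longer can cost up to $19\%$ of the range of the reward, and no more. There is no further constraint: every non-increasing sequence in $[0,1]$ that respects this modulus is a pointwise limit of value curves of mergeable models. In the risk-neutral case we also characterize the curves of mergeable models with a constant impulse cost. Without merging, we show that every non-increasing sequence in $[0,1]$ is such a limit.

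Risk aversion changes the answer. For mergeable models and exponential utility of index $\rho<0$, the worst-case loss is still $O(\sqrt h)$ if $|\rho|\dl$ is fixed below $1$. If $|\rho|\dl$ is fixed above $\log4$, the worst-case cost of one extra period stays bounded away from zero as $\dl\to\infty$. If $\rho<0$ itself is fixed, this cost tends to the whole range of the reward. We do not settle the window $1\le|\rho|\dl\le\log4$. Our upper bounds hold for every discount rate. The examples behind the lower bounds use small discount rates and, in the mergeable case, large finite sets of impulses.

The proofs compare strategies path by path. The risk-neutral bound drops every $m$-th order and averages over the offset, as in the shifting technique of Baker \cite{Ba} and Hochbaum and Maass \cite{HM}. The risk-averse upper bound uses random waiting times whose law is preserved under an exponential change of measure. The risk-averse lower bound borrows the adaptive adversary of online algorithms \cite{BBKTW}. In that field, transitions caused by risk aversion were found by Christianson, Sun, Low and Wierman \cite{CSLW}, for other problems and for conditional value-at-risk.

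Section 2 describes the model. Section 3 determines the risk-neutral price of delay and the possible value curves. Section 4 treats exponential utility, and a short conclusion follows.

\section{The model}

Let $(\Omega,\Fc,(\Fc_k)_{k\ge0},\P)$ be a filtered probability space, and write $\N=\{0,1,\dots\}$. A \emph{model} consists of such a space together with
\begin{itemize}
\item[(i)] an adapted process $(X_k)_{k\ge0}$ in $\R^d$ and a finite set of impulses $\U\subset\R^d$;
\item[(ii)] a Borel running reward $g:\R^d\to[0,1]$ and an impulse cost $\Psi:\U\to\R$;
\item[(iii)] a discount rate $\theta>0$. We write $q:=e^{-\theta}$ and $q^\infty:=0$.
\end{itemize}
For an integer $\dl\ge1$, let $\ca_\dl$ be the set of strategies $\d=(\tau_p,\zeta_p)_{p\ge0}$ in which the $\tau_p$ are stopping times, possibly infinite, with $\tau_{p+1}\ge\tau_p+\dl$, and $\zeta_p$ is $\U$-valued and $\Fc_{\tau_p}$-measurable. The order $\zeta_p$ is \emph{placed} at $\tau_p$ and \emph{executed} at $t_p:=\tau_p+\dl$. The controlled state is $X^\d_k:=X_k+\sum_p\zeta_p1_{\{t_p\le k\}}$, and the payoff is
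$$
C(\d):=G(\d)-K(\d),\qquad G(\d):=\sum_{k\ge0}q^kg(X_k^\d),\qquad K(\d):=\sum_{p\ge0}q^{t_p}\Psi(\zeta_p).
$$
This is the setting of \cite{DH}, with each cost discounted from its execution time as in the proofs there. Any bounded $g$ can be brought into $[0,1]$ by an affine change, which rescales $\Psi$ and the index $\rho$ below. All time intervals are intervals of integers.

Set $\mathcal E_0[Y]:=\E[Y]$ and $\mathcal E_\rho[Y]:=\rho^{-1}\log\E[e^{\rho Y}]$ for $\rho\ne0$. The value per period is
$$
v_\rho(\dl):=(1-q)\sup_{\d\in\ca_\dl}\mathcal E_\rho[C(\d)],
$$
and $(v_\rho(\dl))_{\dl\ge1}$ is the \emph{value curve} of the model. When two delays $\dl<\dl'$ are compared, we write
$$
\kappa:=\dl'-\dl,\qquad h:=\kappa/\dl .
$$
The value curve is non-increasing, since a strategy in $\ca_{\dl'}$ is reproduced in $\ca_\dl$ by placing each order $\kappa$ periods later. If $\Psi\ge0$, the curve lies in $[0,1]$. Because $t_p\ge(p+1)\dl$, we have
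\begin{equation}\label{basic}
(1-q)\sum_{p\ge0}q^{t_p}\le(1-q)\sum_{p\ge0}q^{(p+1)\dl}=\frac{q^\dl}{1+q+\dots+q^{\dl-1}}\le\frac1\dl .
\end{equation}

A model is \emph{mergeable} if there are a set $S\subset\R^d$, containing all values of $X$ and satisfying $S+\U\subset S$, and an operation $\oplus:\U\times\U\to\U$ such that, for all $u,u'\in\U$,
\begin{align}
g(x+(u\oplus u'))&=g(x+u+u'),\qquad x\in S,\label{merge-g}\\
\Psi(u\oplus u')&\le\Psi(u)+\Psi(u').\label{merge-psi}
\end{align}
Since $S+\U\subset S$, merging terms in a sum of impulses, once or repeatedly, does not change the reward. Taking $u=u'$ to minimize $\Psi$ in \eqref{merge-psi} shows that $\Psi\ge0$.

Mergeability is the finite counterpart of the classical assumption that impulses form a cone and have a subadditive cost. Here are two examples, with $\U=\{0,\dots,N-1\}$ acting on one coordinate. In switching among $N$ modes at a fixed cost, $g$ is $N$-periodic in that coordinate and $\oplus$ is addition modulo $N$. In irreversible investment with fixed and proportional costs, the coordinate is non-negative, $g$ no longer depends on it above the capacity $N-1$, and $u\oplus u'=\min(u+u',N-1)$.

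The \emph{price of delay} is
$$
\Pi_\rho(\dl,\dl'):=\sup\{v_\rho(\dl)-v_\rho(\dl')\}\in[0,1],
$$
where the supremum runs over all mergeable models, and hence over all discount rates.

\section{The risk-neutral price of delay}

In this section $v:=v_0$. For $r\in[0,1]$ set
$$
\varphi(r,h):=\max_{m\in\{1,2,\dots\}}\,(m-1)\Big(\frac rm-\frac h2\Big)\quad\text{if }h>0,\qquad \varphi(r,h):=r\quad\text{if }h\le0 .
$$
Then $0\le\varphi(r,h)\le r$, and $\varphi(1,h)=1-\Lambda(h)$ for $h>0$. The arithmetic-geometric mean inequality and the choice $m=\lceil\sqrt{2/h}\,\rceil$ give
\begin{equation}\label{root}
\sqrt{2h}-h/2\le\Lambda(h)\le\sqrt{2h}.
\end{equation}
Passing from $m-1$ to $m$ changes the maximized expression by $\frac r{m(m-1)}-\frac h2$, which is negative if $(m-1)h>1$. Hence the extrema defining $\varphi$ and $\Lambda$ are attained at integers $m$ with
\begin{equation}\label{feasible}
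(m-1)h\le1 .
\end{equation}

\subsection{A skipping scheme}
The slower controller copies $m-1$ orders with growing lateness and then skips one in order to catch up.

\begin{proposition}\label{skip}
Consider a mergeable model, delays $\dl<\dl'$, a strategy $\d\in\ca_\dl$ and an integer $m\ge1$ satisfying \eqref{feasible}. There exist $\d^0,\dots,\d^{m-1}\in\ca_{\dl'}$ such that, $\P$-a.s., $K(\d^i)\le K(\d)$ for every $i$ and
\begin{equation}\label{avgG}
\frac1m\sum_{i}G(\d^i)\ge\Big(1-\frac1m\Big)G(\d)-\frac{(m-1)h}{2(1-q)} .
\end{equation}
If $\Psi$ is constant, then also $\frac1m\sum_iK(\d^i)\le(1-\frac1m)K(\d)$.
\end{proposition}

\begin{proof}
Fix $i$ and let $j_p\in\{0,\dots,m-1\}$ be the residue of $p+i$ modulo $m$. If $j_p=0$, the strategy $\d^i$ skips the index $p$. Otherwise it places an order at the stopping time $\tau_p+(j_p-1)\kappa$, which is executed at $t_p+j_p\kappa$. This order is $\zeta_{p-1}\oplus\zeta_p$ if $j_p=1$ and $p\ge1$, and it is $\zeta_p$ in the other cases.

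Orders with consecutive indices are at least $\dl+\kappa$ apart. Two orders separated by a skipped index are at least $2\dl-(m-2)\kappa$ apart, and this is at least $\dl+\kappa$ by \eqref{feasible}. Thus $\d^i\in\ca_{\dl'}$.

No impulse is executed earlier than under $\d$, so $\Psi\ge0$ and \eqref{merge-psi} give $K(\d^i)\le K(\d)$. If $\Psi\equiv c$, then $K(\d^i)\le c\sum_{p:j_p\ne0}q^{t_p}$. Each $p$ is skipped for exactly one $i$, which gives the last assertion.

The rewards of $\d^i$ and $\d$ agree before $t_0$. If $j_p\ge1$, they also agree on $[t_p+j_p\kappa,t_{p+1})$, by \eqref{merge-g}. Writing $G_p:=\sum_{t_p\le k<t_{p+1}}q^kg(X^\d_k)$, we obtain
$$
G(\d)-G(\d^i)\le\sum_{p\ge0}\big(G_p1_{\{j_p=0\}}+j_p\kappa\,q^{t_p}\big).
$$
As $i$ varies, $j_p$ takes each value in $\{0,\dots,m-1\}$ once. Averaging over $i$ and using \eqref{basic} yields \eqref{avgG}.
\end{proof}

Since $G(\d)\le(1-q)^{-1}$, the integer $m$ that attains $\Lambda(h)$ gives
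\begin{equation}\label{pathwise}
\frac1m\sum_iC(\d^i)\ge C(\d)-\frac{\Lambda(h)}{1-q},\qquad\P\text{-a.s.}
\end{equation}

\subsection{Extremal models}
Fix an integer $N\ge2$. A \emph{signal with notice $j$} consists of integer-valued random times $0=T_0<T_1<\cdots$ and of marks $Z_0,Z_1,\dots$. The marks are independent, uniform on $\{0,\dots,N-1\}$, and independent of the times. The mark $Z_p$ is announced at $T_p$ and is \emph{in force} on
$$
I_p:=[T_p+j,\,T_{p+1}+j).
$$
We consider finitely many independent signals, and $\Fc_k$ is generated by the times and marks of the announcements made up to time $k$. The first coordinate of an impulse will be an integer, and $y_k$ denotes the first coordinate of the sum of the orders executed by time $k$.

Fix a signal and a strategy with any delay. A time $k\in I_p$ is \emph{informed} if some order placed at or after $T_p$ is executed at or before $k$. It is \emph{lucky} if it is not informed and yet $y_k\equiv Z_p\pmod N$.

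\begin{proposition}\label{lucky}
Each time $k\ge j$ is lucky with probability at most $1/N$.
\end{proposition}

\begin{proof}
Condition on all announcement times, which determine the index $p$ with $k\in I_p$, and on all marks of all signals except $Z_p$. The orders placed strictly before $T_p$ are then deterministic, and so is the sum of those among them that are executed by time $k$. If $k$ is not informed, $y_k$ is the first coordinate of this sum. The mark $Z_p$ is still uniform.
\end{proof}

In the next model the controller buys a license for one of $n$ signals. The $j$-th signal is tuned to the delay $j$.

\begin{proposition}\label{extremal}
Let $n\ge1$, $N\ge2$, $\theta>0$ and $r_j,c_j\in[0,1]$ for $1\le j\le n$. There is a mergeable model with discount rate $\theta$, in which $\Psi\equiv0$ if all the $c_j$ vanish, such that for every $\dl\le n$:
\begin{itemize}
\item[(a)] some $\d\in\ca_\dl$ satisfies $(1-q)C(\d)\ge q^\dl(r_\dl-c_\dl)$, $\P$-a.s.;
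\item[(b)] for every $\d\in\ca_\dl$ there is a random variable $R\in[0,n]$ with $\E[R]\le n/N$ and
$$
(1-q)C(\d)\le\max_{j\le n}\Big(\varphi\Big(r_j,\frac{\dl-j}j\Big)-c_j\Big)^++3n(1-q)+R,\qquad\P\text{-a.s.}
$$
\end{itemize}
\end{proposition}

\begin{proof}
Take $n$ independent signals, the $j$-th having notice $j$ and times $T_p=pj$. For $k=(p+1)j+i$ with $p\ge0$ and $0\le i<j$, let $z^j_k$ be its mark in force, and set
$$
w_k^j:=\min\{1,(jr_j-i)^+\}.
$$
Put $z^j_k=w^j_k=0$ for $k<j$. For an integer $x\ge0$, the sum of $w^j$ over an interval $I_p$ with its first $x$ points removed is $(jr_j-x)^+$.

Write the points of $S:=\Z\times\N^n\times\Z^n\times[0,1]^n$ as $(y,e,z,w)$, and let $X_k:=(0,0,z_k,w_k)$. The impulses are the vectors $(y,e,0,0)$ with $y\in\{0,\dots,N-1\}$ and $e\in\{0,1\}^n$, and they cost $(1-q)^{-1}\sum_jc_je_j$. An impulse with $e_j=1$ is said to buy license $j$. On $S$, set $g(y,e,z,w):=w^j$ if $j$ is the only index with $e_j>0$ and $y\equiv z^j\pmod N$. Set $g:=0$ at all other points. The model is mergeable, with $\oplus$ adding the $y$'s modulo $N$ and taking the coordinatewise maximum of the $e$'s.

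(a) Follow signal $\dl$. At each $T_p$, order the shift $Z_p-Z_{p-1}$ modulo $N$, where $Z_{-1}:=0$, and buy license $\dl$ with the first order only. The reward at time $k$ is $w_k^\dl$. On each $I_p$ this sequence is non-increasing and has mean $r_\dl$, so $(1-q)G(\d)\ge q^\dl r_\dl$. Moreover $(1-q)K(\d)=q^\dl c_\dl$.

(b) Fix $j$ and write $\varphi_j:=\varphi(r_j,(\dl-j)/j)$. Let $\bar w^j_k:=w_k^j$ if $k$ is informed for signal $j$, and $\bar w_k^j:=0$ otherwise. Put $\Gamma_p:=\sum_{k\in I_p}\bar w^j_k$. We claim that any $P$ consecutive terms $\Gamma_p$ sum to at most $(P+1)j\varphi_j$.

If $\dl\le j$, this follows from $\Gamma_p\le jr_j$. Suppose that $\dl>j$, and call $p$ active if $I_p$ contains an informed time. For such $p$, the first order placed at or after $T_p$ is executed at $T_p+j+x_p$ for some $x_p\in[\dl-j,j)$, and $\Gamma_p=(jr_j-x_p)^+$. If $p$ and $p+1$ are both active, the two orders are distinct, so their executions are at least $\dl$ apart. This means that $x_{p+1}\ge x_p+\dl-j$. A run of $l$ consecutive active indices therefore contributes at most
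$$
\sum_{i=1}^l\big(jr_j-i(\dl-j)\big)^+=mj\,(m-1)\Big(\frac{r_j}m-\frac{\dl-j}{2j}\Big)\le(l+1)j\varphi_j,
$$
where $m-1\le l$ is the number of positive terms. Maximal runs are separated by inactive indices, which contribute nothing. This proves the claim.

A set of $\ell$ consecutive times meets at most $\ell/j+2$ intervals $I_p$, so $\bar w^j$ sums to at most $\ell\varphi_j+3j$ over it. Summation by parts then gives, for every $t\ge0$,
\begin{equation}\label{abel}
(1-q)\sum_{k\ge t}q^k\bar w_k^j=(1-q)^2\sum_{\ell\ge1}q^{t+\ell-1}\sum_{k=t}^{t+\ell-1}\bar w^j_k\le q^t\big(\varphi_j+3n(1-q)\big).
\end{equation}
Set $R:=(1-q)\sum_j\sum_kq^k1_{\{k\text{ is lucky for signal }j\}}$. Then $R\in[0,n]$, and $\E[R]\le n/N$ by Proposition \ref{lucky}.

On a path where no license is bought, $C(\d)=0$. On any other path, let $t$ be the first execution time of an order that buys a license, and let $j$ be one of the licenses it buys. No reward is earned before $t$, and only signal $j$ can pay afterwards. By \eqref{abel},
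$$
(1-q)C(\d)\le q^t(\varphi_j-c_j)+3n(1-q)+R,
$$
and (b) follows.
\end{proof}

\subsection{The possible value curves}
A sequence $a=(a_\dl)_{\dl\ge1}$ is \emph{attainable} in a class of models if it is a pointwise limit of value curves of models in that class. We can now state the main theorem of the section.

\begin{theorem}\label{main-rn}
For all delays $\dl<\dl'$,
$$
\Pi_0(\dl,\dl')=\Lambda\Big(\frac{\dl'-\dl}{\dl}\Big).
$$
Moreover, in the risk-neutral case the following statements hold.
\begin{itemize}
\item[(i)] A sequence $a$ is attainable by mergeable models if and only if it is non-increasing, lies in $[0,1]$, and satisfies
$$
a_\dl-a_{\dl'}\le\Lambda\Big(\frac{\dl'-\dl}\dl\Big)\qquad\text{for all }\dl<\dl'.
$$
\item[(ii)] It is attainable by mergeable models with constant $\Psi$ if and only if it is non-increasing, lies in $[0,1]$, and satisfies
$$
a_{\dl'}\ge\varphi\Big(a_\dl,\frac{\dl'-\dl}\dl\Big)\qquad\text{for all }\dl<\dl'.
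$$
\item[(iii)] It is attainable by models with $\Psi\ge0$, not necessarily mergeable, if and only if it is non-increasing and lies in $[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
All the conditions are preserved by pointwise limits, so necessity needs to be checked only for value curves. Monotonicity and the range $[0,1]$ were noted in Section 2. Taking expectations in \eqref{pathwise} gives the inequality in (i), and hence $\Pi_0\le\Lambda(h)$. If $\Psi$ is constant, Proposition \ref{skip} gives
$$
v(\dl')\ge\Big(1-\frac1m\Big)v(\dl)-\frac{(m-1)h}2
$$
for every $m$ satisfying \eqref{feasible}. This is the inequality in (ii).

For sufficiency it is enough to approximate $a_1,\dots,a_n$ for each $n$. We apply Proposition \ref{extremal} with $(r_j,c_j)=(1,1-a_j)$ in case (i), and with $(r_j,c_j)=(a_j,0)$ in case (ii). In both cases $r_\dl-c_\dl=a_\dl$, and the hypotheses give
$$
\varphi\Big(r_j,\frac{\dl-j}j\Big)-c_j\le a_\dl\qquad\text{for all }j\le n .
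$$
Indeed, for $j\ge\dl$ this is monotonicity, and for $j<\dl$ it is the stated inequality for the pair $(j,\dl)$. Hence
$$
q^\dl a_\dl\le v(\dl)\le a_\dl+3n(1-q)+n/N,\qquad\dl\le n,
$$
and we let $N\to\infty$ and $\theta\to0$.

Next take $n=\dl'$, $r_\dl=1$, and all the other $r_j$ and all the $c_j$ equal to zero. Then $v(\dl)\ge q^\dl$, while $v(\dl')\le1-\Lambda(h)+3n(1-q)+n/N$. Therefore $\Pi_0\ge\Lambda(h)$.

For sufficiency in (iii), modify the model of Proposition \ref{extremal} as follows. Take $\Psi\equiv0$, $z_k^j:=\lfloor k/j\rfloor$ and $w_k^j:=a_j$. Allow only $y\in\{0,1\}$ in an impulse, and replace the congruence in the definition of $g$ by the equality $y=z^j$. Let $\dl\le n$. Buying license $\dl$ and ordering $y=1$ at the times $0,\dl,2\dl,\dots$ shows that $v(\dl)\ge q^\dl a_\dl$. Conversely, every strategy in $\ca_\dl$ has $y_k\le k/\dl$, which is less than $\lfloor k/j\rfloor$ when $j<\dl$ and $k\ge n^2$. From time $n^2$ on, the reward is thus at most $\max_{j\ge\dl}a_j=a_\dl$. So $v(\dl)\le a_\dl+n^2(1-q)$, and we let $\theta\to0$.
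\end{proof}

The model of \cite{DH} allows subsidies, that is, negative values of $\Psi$, which \eqref{merge-psi} excludes. They affect only the constant in the upper bound.

\begin{corollary}\label{subsidy}
If \eqref{merge-g} holds and $\Psi$ is arbitrary, then $v(\dl)-v(\dl')\le(1+3\|\Psi\|_\infty)\Lambda(h)$.
\end{corollary}

\begin{proof}
Use the strategies $\d^i$ of Proposition \ref{skip}, with $m$ attaining $\Lambda(h)$. The estimate \eqref{avgG} is unchanged. The index $p$ contributes to $K(\d^i)-K(\d)$ at most $\|\Psi\|_\infty q^{t_p}$ times a factor, which is $1$ if $j_p=0$, is $2$ if $j_p=1$, and is $1-q^{j_p\kappa}\le j_p\kappa$ otherwise. By \eqref{basic}, the average over $i$ of $(1-q)(K(\d^i)-K(\d))$ is at most $\|\Psi\|_\infty\big(\frac3{m\dl}+\frac{(m-1)h}2\big)\le3\|\Psi\|_\infty\Lambda(h)$.
\end{proof}

\begin{remark}
The square root comes from the dead time. Suppose that $\Psi\ge0$ and that the lag becomes $\dl'$, but that orders may still be placed $\dl$ apart. Several orders can then be pending, as in \cite{BP}. Copying each order at once changes the reward only on $\bigcup_p[t_p,t_p+\kappa)$, so by \eqref{basic} the loss is at most $h$.
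\end{remark}

\begin{remark}
Proposition \ref{skip} merges only pairs of impulses. The bound $\Lambda(h)$ therefore holds in every model with $\Psi\ge0$, provided that the slower controller may send two impulses in one order at the sum of their costs. Its proof also applies in continuous time, with integrals in place of sums over $k$ and with $\theta$ in place of $1-q$. The estimate \eqref{basic} then reads $\theta/(e^{\theta\dl}-1)\le1/\dl$. Thus the value of a mergeable continuous time model is locally $\frac12$-H\"older in $\dl>0$.
\end{remark}

\section{The risk-sensitive price of delay}

We now take $\rho\ne0$. The controller is risk-seeking if $\rho>0$ and risk-averse if $\rho<0$. The first case follows from the pathwise estimates of Section 3.

\begin{proposition}\label{seeking}
For every $\rho$, we have $\Pi_\rho(\dl,\dl')\ge\Lambda(h)$. If $\rho>0$, then equality holds, and Theorem \ref{main-rn}(i) remains true for the curves $v_\rho$.
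\end{proposition}

\begin{proof}
Let $R$ be as in Proposition \ref{extremal}(b). For fixed $n$ and $\theta$, the quantity $\mathcal E_\rho[R/(1-q)]$ tends to $0$ as $N\to\infty$, uniformly over strategies. For $\rho<0$ this follows from $\mathcal E_\rho\le\E$. For $\rho>0$ it follows from the convexity bound $\E[e^{\rho R/(1-q)}]\le1+e^{\rho n/(1-q)}/N$. So the arguments for sufficiency in Theorem \ref{main-rn}(i) and for $\Pi_0\ge\Lambda(h)$ apply to every $\rho$, if we let $N\to\infty$ before $\theta\to0$.

For $\rho>0$, Jensen's inequality and \eqref{pathwise} give
$$
\frac1m\sum_i\E\big[e^{\rho C(\d^i)}\big]\ge e^{-\rho\Lambda(h)/(1-q)}\,\E\big[e^{\rho C(\d)}\big],
$$
so that $v_\rho(\dl')\ge v_\rho(\dl)-\Lambda(h)$.
\end{proof}

For $\rho<0$ this averaging breaks down. A skipped order may be followed by a long silence, and the rare large loss that results dominates the criterion. In the next three propositions we write
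$$
\alpha:=-\rho>0,\qquad\gamma:=\alpha\dl .
$$

\subsection{Random waiting times}
After each order of the faster controller, the slower one will wait a random time $s$ before copying it. If the next order of the faster controller comes $L\le s$ periods later, the copy is postponed. If $s<L$, the copy is placed, and when the next order comes the slower controller is still blocked for
$$
\lambda(s,L):=(s+\dl'-L)^+1_{\{s<L\}}
$$
periods. Here $L\in\{\dl,\dl+1,\dots\}\cup\{\infty\}$ and $\lambda(s,\infty)=0$. We look for a probability $\pi$ on $\{\kappa,\kappa+1,\dots\}$ that dominates this blocking time even after exponential weighting, in the sense that
\begin{equation}\label{dom}
\sum_{s:\,\lambda(s,L)\ge l}\pi(s)e^{\alpha s}\le\pi([l,\infty))\qquad\text{for all }L\ge\dl\text{ and all integers }l>\kappa .
\end{equation}

\begin{proposition}\label{wait}
If $\pi$ satisfies \eqref{dom} and $M:=\sum_s\pi(s)e^{\alpha s}$ is finite, then
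$$
\Pi_\rho(\dl,\dl')\le h+\gamma^{-1}\log M .
$$
\end{proposition}

\begin{proof}
Let $M_L:=\sum_s\pi(s)e^{\alpha(s\wedge L)}\in[1,M]$. Let $\nu_L$ be the image of the probability $M_L^{-1}\pi(s)e^{\alpha(s\wedge L)}$ under $s\mapsto\lambda(s,L)$. By \eqref{dom}, and since $\pi([\kappa,\infty))=1$, the law $\nu_L$ is stochastically smaller than $\pi$. The quantile coupling therefore gives an integer-valued measurable function $f$, with $f(L,l,\cdot)\ge l\vee\kappa$, such that $f(L,l,V)$ has law $\pi$ when $l$ has law $\nu_L$ and $V$ is independent and uniform on $(0,1)$.

Take a mergeable model and $\d\in\ca_\dl$. Set $L_p:=\tau_{p+1}-\tau_p$, with $L_p:=\infty$ if $\tau_{p+1}=\infty$. Let $V=(V_p)_{p\ge0}$ be independent uniform variables on an auxiliary space, with expectation $\E'$. Let $s_0\ge\kappa$ be a function of $V_0$ with law $\pi$, and put
$$
s_{p+1}:=f\big(L_p,\lambda(s_p,L_p),V_{p+1}\big).
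$$
For fixed $V$, the variable $s_p$ is $\Fc_{\tau_p}$-measurable. Define a strategy $\d^V$ as follows. For each $p$ with $\tau_p+s_p<\tau_{p+1}$, it places at time $\tau_p+s_p$ the merger of those among $\zeta_0,\dots,\zeta_p$ that it has not yet placed. Whether this happens at time $k$, and with which impulse, is $\Fc_k$-measurable.

Suppose that an order is placed at $\tau_p+s_p$. Then $s_{p+1}\ge\lambda(s_p,L_p)$ gives $\tau_{p+1}+s_{p+1}\ge\tau_p+s_p+\dl'$. For $p'\ge p+2$ we have $\tau_{p'}+s_{p'}\ge\tau_{p+1}+\dl+\kappa>\tau_p+s_p+\dl'$. Hence $\d^V\in\ca_{\dl'}$.

Let $Y_p:=s_p\wedge L_p$. The rewards of $\d^V$ and $\d$ agree before $t_0$ and on each interval $[t_p+Y_p+\kappa,t_{p+1})$. Also $K(\d^V)\le K(\d)$, as in Proposition \ref{skip}. Consequently
\begin{equation}\label{lossV}
C(\d^V)\ge C(\d)-\sum_{p\ge0}q^{(p+1)\dl}(\kappa+Y_p).
\end{equation}

Now fix $\omega\in\Omega$, so that the $L_p$ are constants, and let $S_n:=Y_0+\dots+Y_{n-1}$. We claim that
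$$
\E'\big[e^{\alpha S_n}1_{\{s_n=s\}}\big]=M_{L_0}\cdots M_{L_{n-1}}\,\pi(s),\qquad n\ge0 .
$$
This is clear for $n=0$. If it holds for $n$, then multiplying by $e^{\alpha(s\wedge L_n)}$ and summing gives
$$
\E'\big[e^{\alpha S_{n+1}}1_{\{\lambda(s_n,L_n)=l\}}\big]=M_{L_0}\cdots M_{L_n}\,\nu_{L_n}(l).
$$
The case $n+1$ now follows from the choice of $f$ and the independence of $V_{n+1}$. In particular $\E'[e^{\alpha S_n}]\le M^n$.

The weights $\sigma_n:=(1-q^\dl)q^{n\dl}$, $n\ge0$, sum to one. They satisfy $\sum_n\sigma_nS_n=\sum_pq^{(p+1)\dl}Y_p$ and $\sum_nn\sigma_n=\sum_pq^{(p+1)\dl}$. H\"older's inequality with these weights, together with \eqref{lossV} and \eqref{basic}, yields
$$
\E'\big[e^{-\alpha C(\d^V)}\big]\le e^{-\alpha C(\d)}\exp\Big\{\frac{\alpha\kappa+\log M}{(1-q)\dl}\Big\}.
$$
Integrate over $\omega$. By Fubini's theorem, some fixed value of $V$ satisfies
$$
(1-q)\,\mathcal E_\rho[C(\d^V)]\ge(1-q)\,\mathcal E_\rho[C(\d)]-h-\gamma^{-1}\log M .
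$$
For this value, $\d^V$ is a strategy of the original model, with no additional randomness.
\end{proof}

A suitable law is a mixture of a short geometric wait and a rare long one.

\begin{proposition}\label{law}
Let $\eta:=1-\gamma>0$ and $\sqrt h\le\eta/25$. There is a probability $\pi$ on $\{\kappa,\kappa+1,\dots\}$ that satisfies \eqref{dom} and $h+\gamma^{-1}\log M\le27\sqrt h/\eta^2$.
\end{proposition}

\begin{proof}
Set $B:=h^{-1/2}\ge25$ and $\eps:=25/(\eta B)\le1$. For $\beta\in\{1,B\}$ let
$$
\pi_\beta(s):=(1-e^{-\beta/\dl})\,e^{-\beta(s-\kappa)/\dl}\,1_{\{s\ge\kappa\}},\qquad\pi:=(1-\eps)\pi_B+\eps\pi_1 .
$$
Since $1-e^{-\beta/\dl}\le\beta\int_0^{1/\dl}e^{-(\beta-\gamma)t}dt$, we have
\begin{equation}\label{point}
\pi_\beta(s)e^{\alpha s}\le\beta e^{\beta h}\int_{s/\dl}^{(s+1)/\dl}e^{-(\beta-\gamma)t}dt,\qquad s\ge0 .
\end{equation}
Summing over $s\ge\kappa$ gives $\sum_s\pi_\beta(s)e^{\alpha s}\le e^{\gamma h}\beta/(\beta-\gamma)$. Hence $M\le e^{\gamma h}\big(1+\frac\gamma{B-1}+\frac{\eps\gamma}\eta\big)$, and
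$$
h+\gamma^{-1}\log M\le2h+\frac1{B-1}+\frac{25}{\eta^2B}\le\frac{27\sqrt h}{\eta^2}.
$$

To verify \eqref{dom}, write $l=\kappa+x$ with $x\ge1$. For finite $L$, the condition $\lambda(s,L)\ge l$ means that $L-\dl+x\le s<L$. The sum in \eqref{dom} is empty if $L=\infty$ or $x\ge\dl$, so we may assume that $L$ is finite and $y:=x/\dl\in(0,1)$. We have $\pi_\beta([l,\infty))=e^{-\beta y}$. Since $L\ge\dl$ and the integrand in \eqref{point} decreases,
$$
\sum_{s:\,\lambda(s,L)\ge l}\pi_\beta(s)e^{\alpha s}\le A_\beta:=\beta e^{\beta h}\int_y^1e^{-(\beta-\gamma)t}dt .
$$
For $\beta=1$, we use $\int_0^1e^{-\eta t}dt\le1-\eta/3$ and $h\le\eta/12$ to get
$$
A_1\le e^h(1-y)\int_0^1e^{-\eta t}dt\le e^{-y-\eta/4}\le\Big(1-\frac\eta5\Big)e^{-y}.
$$
For $\beta=B$, we have $A_B\le e^{1/B}\frac B{B-1}e^{-(B-1)y}\le e^{-By}e^{y+3/B}$. The inequalities $e^t-1\le te^t$ and $ye^{-(B-2)y}\le1/B$ then give
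$$
A_B-e^{-By}\le e^{3/B}\Big(y+\frac3B\Big)e^{-(B-2)y}e^{-y}\le\frac5B\,e^{-y}.
$$
Therefore
$$
(1-\eps)(A_B-e^{-By})+\eps(A_1-e^{-y})\le\Big(\frac5B-\frac{\eps\eta}5\Big)e^{-y}=0,
$$
which proves \eqref{dom}.
\end{proof}

\subsection{Strong risk aversion}
Suppose that announcements keep arriving shortly after the slower controller has placed an order. She then never catches up. This event is exponentially unlikely, but for large $\gamma$ its cost outweighs its small probability.

\begin{proposition}\label{averse}
Let $b$ be an integer with $\alpha^{-1}\log2<b\le\dl/2$, and set $\mu:=\log2/(\alpha b)\in(0,1)$. For every $\dl'>\dl$,
$$
\Pi_\rho(\dl,\dl')\ge\Big(1-\frac b\dl\Big)(1-\mu+\mu\log\mu).
$$
\end{proposition}

\begin{proof}
Take one signal with notice $\dl$, whose gaps $L_p:=T_{p+1}-T_p$ are independent with
$$
\P(L_p=\dl+bi)=2^{-i-1},\qquad i\in\N .
$$
Let $X_k:=(0,z_k,1)$ for $k\ge\dl$, where $z_k$ is the mark in force, and $X_k:=0$ for $k<\dl$. The impulses add an element of $\{0,\dots,N-1\}$ to the first coordinate at no cost. Set $g(y,z,w):=1$ if $w=1$ and $y\equiv z\pmod N$, and $g:=0$ otherwise. This model is mergeable. Following the announcements shows that $v_\rho(\dl)\ge q^\dl$.

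Let $\d\in\ca_{\dl'}$ and put
$$
W:=\sum_{k\ge\dl}q^k1_{\{k\text{ is not informed}\}},\qquad R:=\sum_{k\ge\dl}q^k1_{\{k\text{ is lucky}\}} .
$$
Then $C(\d)\le q^\dl/(1-q)-W+R$, and Proposition \ref{lucky} gives
$$
\E[e^{\alpha(W-R)}]\ge\E[e^{\alpha W}]-\frac{\alpha e^{\alpha/(1-q)}}{N(1-q)} .
$$
Let $N\to\infty$ with $\theta$ fixed. We see that any lower bound for $(1-q)\alpha^{-1}\log\E[e^{\alpha W}]$ that holds for all $\d$ and $N$ is a lower bound for $\Pi_\rho(\dl,\dl')$.

Take $\theta$ so small that $n:=\lfloor\theta^{-1}\log(1/\mu)\rfloor-2\dl$ is non-negative. The function $F(k):=q^{k+\dl}-\mu$ is then non-negative and decreasing on $[0,n+\dl]$. We condition on all the marks and construct one unfavorable sequence of gaps. Every finite history has positive probability, so $\d$ respects its spacing constraint on each of them.

Suppose that $L_0,\dots,L_{p-1}$ have been chosen and that $T_p\le n$. On $\{L_p>s\}$, the history up to time $T_p+s$ does not depend on $L_p$. So we can define $s_p\in\N\cup\{\infty\}$ as the least $s$ such that $\d$ places an order at $T_p+s$ when $L_p>s$. Choose $L_p$ to be the least element of $\dl+b\N$ that exceeds $\min(s_p,n-T_p)$. By minimality,
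\begin{equation}\label{either}
L_p=\dl\qquad\text{or}\qquad s_p\ge L_p-b .
\end{equation}
Stop at the first index $P$ with $T_{P+1}>n$. Then $T_{P+1}\le n+\dl$.

For $p<P$ we have $L_p\le n-T_p$, and hence $s_p<L_p$. An order is therefore placed at $T_p+s_p$, which forces $s_{p+1}\ge s_p+\dl'-L_p$. By \eqref{either}, it follows that $s_{p+1}\ge\min(s_p+1,\dl-b)$. Thus $s_p\ge\min(p,\dl-b)$ for all $p\le P$. Using \eqref{either} again, we find that $s_p\ge L_p-b$ for all $p\le P$, except for at most $\dl$ indices, at each of which $L_p=\dl$.

If $s_p\ge L_p-b$, no order is placed in $[T_p,T_{p+1}-b)$. For $k$ in this interval, the time $k+\dl\in I_p$ is then not informed. Set $H:=\bigcup_{p\le P}[T_p,T_{p+1}-b)$. On the event that the first $P+1$ gaps take the chosen values,
$$
W\ge\sum_{k\in H}q^{k+\dl}-\dl^2 .
$$
If $L_p=\dl+bi$, then $L_p-b\ge b(i+1)$, because $b\le\dl/2$. The event thus has conditional probability at least $2^{-|H|/b}=e^{-\alpha\mu|H|}$. Hence
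$$
\frac1\alpha\log\E[e^{\alpha W}\,|\,(Z_p)_{p\ge0}]\ge\sum_{k\in H}F(k)-\dl^2\ge\Big(1-\frac b\dl\Big)\sum_{k=0}^nF(k)-\dl^2 .
$$
The last step uses that $F$ is non-negative and decreasing, and that $H$ contains an initial fraction at least $1-b/\dl$ of each interval $[T_p,T_{p+1})$, $p\le P$.

The right-hand side does not depend on the marks, on $\d$ or on $N$. Finally, as $\theta\to0$,
$$
(1-q)\sum_{k=0}^nF(k)=q^\dl(1-q^{n+1})-\mu(1-q)(n+1)\longrightarrow1-\mu+\mu\log\mu,
$$
while $(1-q)\dl^2\to0$.
\end{proof}

The preceding propositions combine into the main theorem of this section.

\begin{theorem}\label{main-rs}
The price of delay for mergeable models has the following properties.
\begin{itemize}
\item[(i)] If $\rho\ge0$, then $\Pi_\rho(\dl,\dl')=\Lambda(h)$ for all $\dl<\dl'$.
\item[(ii)] If $\rho<0$ and $|\rho|\dl<1$, then for all $\dl'>\dl$,
$$
\Lambda(h)\le\Pi_\rho(\dl,\dl')\le\frac{27\sqrt h}{(1-|\rho|\dl)^2}.
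$$
In particular, for fixed $\gamma\in(0,1)$, the price $\Pi_{-\gamma/\dl}(\dl,\dl+1)$ is of exact order $\dl^{-1/2}$ as $\dl\to\infty$.
\item[(iii)] For fixed $\gamma>\log4$, and with $\mu:=\gamma^{-1}\log4$,
$$
\liminf_{\dl\to\infty}\Pi_{-\gamma/\dl}(\dl,\dl+1)\ge\tfrac12(1-\mu+\mu\log\mu)>0 .
$$
\item[(iv)] For fixed $\rho<0$, we have $\lim_{\dl\to\infty}\Pi_\rho(\dl,\dl+1)=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) and the lower bound in (ii) are contained in Theorem \ref{main-rn} and Proposition \ref{seeking}. The upper bound in (ii) follows from Propositions \ref{wait} and \ref{law} if $\sqrt h\le(1-|\rho|\dl)/25$, and otherwise it exceeds $1$. The order $\dl^{-1/2}$ then follows from \eqref{root}.

For (iii), apply Proposition \ref{averse} with $b=\lfloor\dl/2\rfloor$. The limit is positive because $1-\mu+\mu\log\mu$ decreases strictly from $1$ to $0$ on $(0,1]$. For (iv), apply it with $b=\lfloor\sqrt\dl\rfloor$, so that both $b/\dl$ and $\mu$ tend to zero.
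\end{proof}

\section*{Conclusion}

When an execution delay also prevents new orders, a small relative increase $h$ of the delay can cost of the order of $\sqrt h$. For mergeable models and risk-neutral or risk-seeking controllers, we found the exact worst-case cost and showed that it determines the closure of the set of value curves. For risk-averse controllers the outcome depends on the product $|\rho|\dl$. The square-root law holds below $1$ and fails for long delays above $\log4$. The behavior between these two values remains open, as does the exact price of delay at a prescribed discount rate or for a prescribed number of impulse sizes.

\end{document}
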